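\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Identification of Sparse Combinations of Time-Frequency Shifts:\\
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{14cm}\it
Pfander, Rauhut and Tanner showed that Basis Pursuit identifies a typical
combination of $k$ time-frequency shifts on $\C^n$ from its response to one
test signal, for $k$ up to order $n/\log n$ with the Alltop window and
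$n/\log^2 n$ with a random window. We give a short proof of this theorem from
first principles, with the same constants and a smaller failure probability.
Decoupling and matrix concentration inequalities are replaced by a one-step
recursion for a single trace moment.
\end{minipage}
\end{center}

\section{Introduction}

A signal sent through a radio or sonar channel arrives as a superposition of a
few delayed and Doppler shifted copies of itself. To undo this distortion, the
receiver has to learn the delays, the Doppler shifts and their weights,
preferably from a single test signal. In dimension $n$ this means finding a
$k$-sparse vector of length $n^2$ from $n$ linear equations.

The usual worst case argument based on coherence stops at $k$ of order
$\sqrt n$. The main theorem of Pfander, Rauhut and Tanner
\cite[Theorem~2.5]{PRT} reaches $k$ almost linear in $n$ when the support and
the phases of the coefficients are random. The difficult step is to show that
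$k$ randomly chosen columns of an incoherent dictionary are well conditioned.
In \cite{PRT} this is imported from Tropp \cite{Tr}, whose proof rests on
decoupling and the noncommutative Khintchine inequality.

Here we prove that step directly. Write the Gram matrix of the chosen columns
as $I+U+U^*$ with $U$ strictly upper triangular, and put $B=I+\frac12UU^*$.
Drawing one more column adds a rank one matrix to $B$. The mean of this
increment is at most a small multiple of the current Gram matrix, and
\begin{equation}\label{eq:square}
I+U+U^*\;=\;2B-(I-U)(I-U)^*\;\preceq\;2B .
\end{equation}
So the mean increment of $B$ is at most a small multiple of $B$ itself, and
each draw multiplies $\E\tr B^m$ by a factor close to one. Markov's inequality
then gives the required estimate.

Section~\ref{sec:results} states the theorem and relates our argument to
earlier ones. Section~\ref{sec:tools} contains two standard lemmas with their
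proofs. The recursion is carried out in Section~\ref{sec:random}, and
Section~\ref{sec:gabor} applies it to time-frequency shifts. References serve
only for attribution and comparison; no proof depends on them.

\section{Main results and context}\label{sec:results}

We write $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite
order and $\sgn z=z/|z|$. A \emph{Steinhaus sequence} is a family of
independent random variables, each uniform on the unit circle. A
\emph{dictionary} is a matrix $A=(a_1|\dots|a_N)\in\C^{n\times N}$ with unit
norm columns. Its \emph{coherence} is $\max_{i\ne j}|a_i^*a_j|$, and
$A_\Lambda$ consists of the columns indexed by $\Lambda$. Basis Pursuit
\emph{recovers} $x$ from $Ax$ if $x$ is the only solution of
\begin{equation}\label{eq:bp}
\min\|x'\|_1\quad\text{subject to}\quad Ax'=Ax .
\end{equation}

\begin{definition}
A random vector $x\in\C^N$ is a \emph{generic $k$-sparse vector} if its support
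$\Lambda$ is uniform among the index sets of size $k$ and, given $\Lambda$, the
phases $(\sgn x_j)_{j\in\Lambda}$ form a Steinhaus sequence. The moduli of the
non-zero entries are arbitrary.
\end{definition}

\subsection{The dictionary of time-frequency shift matrices}

With indices in $\Z_n=\Z/n\Z$ and $\omega=e^{2\pi i/n}$, let
$(T_ph)_q=h_{q+p}$ and $(M_\ell h)_q=\omega^{\ell q}h_q$. The matrix to be
identified is
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{(\ell,p)\in\Z_n^2}x_{\ell p}M_\ell T_p .
\end{equation}
For a unit vector $h$, called the window, we have $\Gamma h=Ax$, where
$A=\mathcal Gh\in\C^{n\times n^2}$ has the columns $M_\ell T_ph$. Recovery of
$\Gamma$ from $\Gamma h$ means recovery of $x$ by \eqref{eq:bp}. The Alltop
window and the random window are
\[
h^A_q=n^{-1/2}\omega^{q^3},\qquad h^R_q=n^{-1/2}\eta_q,\qquad q\in\Z_n,
\]
where $(\eta_q)$ is a Steinhaus sequence independent of $x$.

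\begin{theorem}[Pfander, Rauhut and Tanner \cite{PRT}, Theorem 2.5]
\label{thm:PRT}
Let $k\ge3$ and $\epsilon>0$, let $x\in\C^{n^2}$ be a generic $k$-sparse
vector, and let $\Gamma$ be given by \eqref{eq:Gamma}.
\begin{itemize}
\item[(a)] Suppose that $n$ is prime, that
\begin{equation}\label{eq:ka}
k\le\frac{n}{8\log(2n^2/\epsilon)},
\end{equation}
and that
\[
s:=\frac1{144}\Big(\frac{e^{-1/4}}2-\frac{2k}n\Big)^2
\frac{n}{k\log(k/2+1)}\ge1 .
\]
Then Basis Pursuit fails to recover $\Gamma$ from $\Gamma h^A$ with probability
at most $\epsilon+(k/2)^{-s}$.
\item[(b)] Suppose that $n$ is even and $\sigma>0$, that
\begin{equation}\label{eq:kb}
k\le\frac{n}{32(\sigma+2)\log(n)\log(2n^2/\epsilon)},
\end{equation}
and that
\[
s:=\frac1{576(\sigma+2)}\Big(\frac{e^{-1/4}}2-\frac{2k}n\Big)^2
\frac{n}{k\log(k/2+1)}\ge1 .
\]
Then Basis Pursuit fails to recover $\Gamma$ from $\Gamma h^R$ with probability
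at most $\epsilon+4n^{-\sigma}+(k/2)^{-s}$.
\end{itemize}
\end{theorem}

Whenever this statement is not vacuous, its hypotheses force $k\le n/800$; see
Section~\ref{sec:deduce}. It is therefore contained in the next theorem, in
which neither $s$ nor the parity of $n$ appears.

\begin{theorem}\label{thm:main}
Let $1\le k\le n/800$ and $0<\epsilon<1$, let $x\in\C^{n^2}$ be a generic
$k$-sparse vector, and let $\Gamma$ be given by \eqref{eq:Gamma}.
\begin{itemize}
\item[(a)] If $n$ is prime and \eqref{eq:ka} holds, then recovery of $\Gamma$
from $\Gamma h^A$ fails with probability at most $\epsilon$.
\item[(b)] If $\sigma>0$ and \eqref{eq:kb} holds, then recovery of $\Gamma$
from $\Gamma h^R$ fails with probability at most $\epsilon+4n^{-\sigma}$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:PRT}(b) is stated with the value of $s$ printed in \cite{PRT}.
Inserting the coherence bound for $h^R$ into Tropp's theorem, as is done there,
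gives a value smaller by a factor $\log n$. Theorem~\ref{thm:main} implies both
versions.
\end{remark}

\subsection{Incoherent dictionaries}

Both parts of Theorem~\ref{thm:main} come from one general estimate, which is
proved in Section~\ref{sec:random}.

\begin{theorem}\label{thm:general}
Let $A\in\C^{n\times N}$ be a dictionary with coherence at most $\mu$, where
$\mu>0$, and let $k\ge1$ satisfy $800\,k\|A\|^2\le N$. Then Basis Pursuit fails
to recover a generic $k$-sparse vector $x$ from $Ax$ with probability at most
$2Ne^{-1/(8k\mu^2)}$.
\end{theorem}

Results of this type are due to Tropp \cite{Tr}, and we keep his reduction of
recovery to the conditioning of $A_\Lambda$. The closest earlier simplification
of the conditioning estimate is by Chr\'etien and Darses \cite{CD}. They pass
to independent selectors, prove a tail decoupling inequality, and then apply
the matrix Chernoff inequality three times. The textbook treatment
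\cite[Chapter~14]{FR} and the extensions to other sampling models by Ruetz and
Schnass \cite{RS} and Schnass \cite{Sch} also combine decoupling with matrix
concentration. These works allow a larger coherence than
Theorem~\ref{thm:general} does, a generality that Theorem~\ref{thm:PRT} does
not need. Our proof uses no change of sampling model, no decoupling and no
matrix concentration theorem, nor the trace inequalities of Golden--Thompson
or Lieb behind such theorems.

Trace moments have been used in this context through combinatorial expansions.
Gurevich and Hadani \cite{GH} treat incoherent unions of bases in this way for
$k=n^{1-\delta}$ with $\delta>0$ fixed. Pfander and Rauhut \cite{PR} treat the
random window by counting permutations according to their cycles. With further
work they obtain recovery of any fixed $x$ for $k$ of order $n/\log n$, which
improves the order in part (b) but does not apply to the Alltop window.

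Several of our devices are familiar. Passing to the triangular part is a
classical way to turn a quadratic form into an adapted sum. The columns of a
random subdictionary are exposed one at a time, for scalar estimates, in
\cite{BMW}. Following a trace while summands are added is the method of
Ahlswede and Winter \cite{AW} and, for rank one updates, of Batson, Spielman
and Srivastava \cite{BSS}. What we have not seen elsewhere is the use of
\eqref{eq:square} to obtain a closed recursion for one moment.

\section{Tools in sparse signal recovery}\label{sec:tools}

The first lemma is the dual certificate criterion of Fuchs \cite{Fu}, given in
the complex case by Tropp \cite{Tr05}.

\begin{lemma}\label{lem:dual}
Let $x$ have support $\Lambda$ and let $A_\Lambda$ be injective. If some
$y\in\C^n$ satisfies $a_j^*y=\sgn x_j$ for $j\in\Lambda$ and $|a_j^*y|<1$ for
$j\notin\Lambda$, then Basis Pursuit recovers $x$ from $Ax$.
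\end{lemma}

\begin{proof}
If $Ax'=Ax$, then
$\|x\|_1=y^*Ax=y^*Ax'\le\sum_j|a_j^*y|\,|x'_j|\le\|x'\|_1$.
Equality forces $x'$ to vanish off $\Lambda$, and then $x'=x$ by injectivity.
\end{proof}

The second is the standard tail bound for Steinhaus sums; see \cite{PS} and
\cite[Chapter~8]{FR}.

\begin{lemma}\label{lem:tail}
Let $z_1,\dots,z_d$ be a Steinhaus sequence, let $b,u>0$, and let $c\in\C^d$
satisfy $\|c\|_2\le b$. Then $S=\sum_jc_jz_j$ satisfies
$\P(|S|\ge u)\le2e^{-u^2/(2b^2)}$.
\end{lemma}

\begin{proof}
The monomials $z^\nu$ are orthonormal, and multinomial coefficients of order
$m$ are at most $m!$. Hence
$\E|S^m|^2=\sum_{|\nu|=m}\binom m\nu^2|c^\nu|^2\le m!\,b^{2m}$. This gives
$\E e^{|S|^2/(2b^2)}\le\sum_{m\ge0}2^{-m}=2$, and Markov's inequality applies.
\end{proof}

\section{Random subdictionaries}\label{sec:random}

\subsection{Conditioning}

We first record how a rank one update changes the trace of a power. The
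estimate is a simple relative of the Lieb--Thirring inequality.

\begin{lemma}\label{lem:rankone}
Let $B\succeq I$ be Hermitian, let $\|w\|_2^2\le\rho$ with $\rho>0$, and let
$m\ge1$ be an integer. Then
\[
\tr(B+ww^*)^m\le\tr B^m+\frac{(1+\rho)^m}{\rho}\,w^*B^{m-1}w .
\]
\end{lemma}

\begin{proof}
By the spectral theorem there is a random variable $\xi\ge1$, with values among
the eigenvalues of $B$, such that $w^*B^dw=\|w\|_2^2\,\E\xi^d$ for all $d\ge0$.
Multiply out $(B+ww^*)^m$. By cyclicity, a product with exactly $r\ge1$ factors
$ww^*$ has trace $\prod_{i=1}^rw^*B^{d_i}w$, where $d_i\ge0$ and
$\sum_id_i=m-r$. H\"older's inequality and $\xi\ge1$ give
$\prod_i\E\xi^{d_i}\le\E\xi^{m-r}\le\E\xi^{m-1}$, so this trace is at most
$\rho^{r-1}w^*B^{m-1}w$. There are $\binom mr$ such products, and
$\sum_{r\ge1}\binom mr\rho^{r-1}\le(1+\rho)^m/\rho$.
\end{proof}

\begin{theorem}\label{thm:cond}
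Let $A$, $\mu$ and $k$ be as in Theorem~\ref{thm:general}, and let $\Lambda$ be
uniform among the index sets of size $k$. Then
\[
\P\big(\|A_\Lambda^*A_\Lambda-I\|>1/2\big)\le2k\,e^{-1/(8k\mu^2)} .
\]
\end{theorem}

\begin{proof}
Set
\[
\rho=\frac{k\mu^2}2,\qquad m=\lfloor3/\rho\rfloor,\qquad
\gamma=\frac{\|A\|^2}{N-k}.
\]
The claimed bound is $2ke^{-1/(16\rho)}$. It exceeds one if $\rho>1$, so we may
assume $m\ge1$. Since $\|A\|\ge1$, we have $k\le N/800$ and thus
$k\gamma\le1/799$.

Draw the elements $j_1,\dots,j_k$ of $\Lambda$ successively without
replacement. For $0\le t\le k$ let
\[
A_t=(a_{j_1}|\dots|a_{j_t}|0|\dots|0)\in\C^{n\times k},
\]
let $U_t$ be the strictly upper triangular part of $A_t^*A_t$, and let
$B_t=I+\frac12U_tU_t^*$. The diagonal entries of $A_t^*A_t$ are $0$ or $1$, so
\eqref{eq:square} gives
\begin{equation}\label{eq:dom}
A_t^*A_t\preceq I+U_t+U_t^*\preceq2B_t .
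\end{equation}

The matrix $U_t$ arises from $U_{t-1}$ by replacing its $t$-th column, which is
zero, by $A_{t-1}^*a_{j_t}$. The entries of this column have modulus at most
$\mu$. Therefore
\[
B_t=B_{t-1}+w_tw_t^*,\qquad w_t=\tfrac1{\sqrt2}A_{t-1}^*a_{j_t},\qquad
\|w_t\|_2^2\le\rho .
\]
Let $\E_{t-1}$ denote expectation given $j_1,\dots,j_{t-1}$. Under this
conditioning, $j_t$ takes each value with probability at most $1/(N-k)$, so
$\E_{t-1}[a_{j_t}a_{j_t}^*]\preceq AA^*/(N-k)\preceq\gamma I$. With
\eqref{eq:dom} we obtain
\[
\E_{t-1}[w_tw_t^*]\preceq\tfrac\gamma2A_{t-1}^*A_{t-1}\preceq\gamma B_{t-1},
\qquad\text{hence}\qquad
\E_{t-1}[w_t^*B_{t-1}^{m-1}w_t]\le\gamma\tr B_{t-1}^m .
\]
Since $(1+\rho)^m\le e^3$, Lemma~\ref{lem:rankone} yields the recursion
\[
\E_{t-1}\tr B_t^m\le\Big(1+\frac{e^3\gamma}\rho\Big)\tr B_{t-1}^m .
\]
Starting from $\tr B_0^m=k$ and using $e^3k\gamma<21/799<1/38$, we find
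$\E\tr B_k^m\le k\,e^{1/(38\rho)}$.

If $\|A_\Lambda^*A_\Lambda-I\|=\|U_k+U_k^*\|$ exceeds $1/2$, then
$\|U_k\|>1/4$, so $B_k$ has an eigenvalue above $33/32$ and
$\tr B_k^m>(33/32)^m$. Also $(32/33)^m\le e^{-m/33}\le2e^{-1/(11\rho)}$,
because $m>3/\rho-1$. By Markov's inequality, the probability in question is at
most
\[
2k\exp\Big(\frac1{38\rho}-\frac1{11\rho}\Big)
\le2k\exp\Big(-\frac1{16\rho}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

This step follows \cite{Tr}. Condition on a support $\Lambda$ for which
$G=A_\Lambda^*A_\Lambda$ satisfies $\|G-I\|\le1/2$. Then $A_\Lambda$ is
injective and $\|G^{-1}\|\le2$. Put $z=(\sgn x_j)_{j\in\Lambda}$ and
$y=A_\Lambda G^{-1}z$, so that $A_\Lambda^*y=z$. For $j\notin\Lambda$,
\[
a_j^*y=(G^{-1}A_\Lambda^*a_j)^*z,\qquad
\|G^{-1}A_\Lambda^*a_j\|_2\le2\mu\sqrt k .
\]
By Lemma~\ref{lem:tail}, each of the $N-k$ events $|a_j^*y|\ge1$ has
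probability at most $2e^{-1/(8k\mu^2)}$. If none of them occurs, $x$ is
recovered by Lemma~\ref{lem:dual}. Adding the probability of the excluded
supports from Theorem~\ref{thm:cond}, we see that recovery fails with
probability at most
\[
2(N-k)e^{-1/(8k\mu^2)}+2k\,e^{-1/(8k\mu^2)}=2Ne^{-1/(8k\mu^2)} .
\tag*{$\square$}
\]

\section{Time-frequency shift dictionaries}\label{sec:gabor}

It remains to find the norm and the coherence of $\mathcal Gh^A$ and
$\mathcal Gh^R$.

\subsection{Norm and coherence}

Let $n\ge2$. Both windows have the form $h_q=n^{-1/2}\eta_q$ with $|\eta_q|=1$.
For each fixed $p$, the vectors $M_\ell T_ph$, $\ell\in\Z_n$, then form an
orthonormal basis. Hence
\begin{equation}\label{eq:norm}
(\mathcal Gh)(\mathcal Gh)^*=nI,\qquad\|\mathcal Gh\|^2=n .
\end{equation}
Moreover, $(M_{\ell'}T_{p'})^*M_\ell T_p$ is a unimodular multiple of
$M_{\ell-\ell'}T_{p-p'}$. So the coherence of $\mathcal Gh$ is
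\[
\mu(h)=\frac1n\max_{\ell\in\Z_n,\ p\ne0}|S_{\ell p}|,\qquad
S_{\ell p}=\sum_{q\in\Z_n}\omega^{\ell q}\eta_{q+p}\overline{\eta_q}.
\]

Part (a) of the next lemma is due to Alltop \cite{Al}; see also \cite{SH}. For
even $n$, part (b) is \cite[Theorem~5.1]{PRT}, and the idea of splitting the
sum into two Steinhaus sums comes from there. We split at the point where the
index wraps around, which avoids all case distinctions.

\begin{lemma}\label{lem:coh}
\textup{(a)} If $n\ge5$ is prime, then $\mu(h^A)=n^{-1/2}$.

\noindent\textup{(b)} For all $n\ge2$ and $\alpha>0$, we have
$\P\big(\mu(h^R)\ge\alpha/\sqrt n\big)\le4n(n-1)e^{-\alpha^2/4}$.
\end{lemma}

\begin{proof}
Fix $\ell$ and $1\le p\le n-1$.

(a) Here $S_{\ell p}=\sum_q\omega^{f(q)}$ with
$f(q)=3pq^2+(3p^2+\ell)q+p^3$. Since $6p$ is invertible modulo $n$,
\[
|S_{\ell p}|^2=\sum_{d,q}\omega^{f(q+d)-f(q)}
=\sum_d\omega^{f(d)-f(0)}\sum_q\omega^{6pdq}=n .
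\]

(b) Write $S_{\ell p}=S'+S''$, where
\[
S'=\sum_{q=0}^{n-p-1}\omega^{\ell q}\eta_{q+p}\overline{\eta_q},\qquad
S''=\sum_{q=n-p}^{n-1}\omega^{\ell q}\eta_{q+p-n}\overline{\eta_q}.
\]
Each term of $S'$ contains a variable that is absent from the earlier terms of
$S'$, namely $\eta_{q+p}$. It is thus uniform on the circle given those terms,
and the terms of $S'$ form a Steinhaus sequence. The same holds for $S''$,
where the new variable is $\eta_q$. Since
$\sqrt{(n-p)/2}+\sqrt{p/2}\le\sqrt n$, Lemma~\ref{lem:tail} gives
\[
\P\big(|S_{\ell p}|\ge\alpha\sqrt n\big)
\le\P\big(|S'|\ge\alpha\sqrt{(n-p)/2}\big)
+\P\big(|S''|\ge\alpha\sqrt{p/2}\big)\le4e^{-\alpha^2/4}.
\]
Now sum over the $n(n-1)$ pairs $(\ell,p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:norm} and $N=n^2$, the hypothesis $800\,k\|A\|^2\le N$ of
Theorem~\ref{thm:general} is exactly $k\le n/800$. Recovery with a given window
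$h$ therefore fails with probability at most $\epsilon$ as soon as
$\mu(h)\le\mu$ for some $\mu>0$ with
\begin{equation}\label{eq:mu}
8k\mu^2\log(2n^2/\epsilon)\le1 .
\end{equation}

(a) As $n\ge800$, Lemma~\ref{lem:coh}(a) allows us to take $\mu^2=1/n$. Then
\eqref{eq:mu} is \eqref{eq:ka}.

(b) Take $\mu^2=4(\sigma+2)\log(n)/n$, so that \eqref{eq:mu} is \eqref{eq:kb}.
Lemma~\ref{lem:coh}(b) gives $\P(\mu(h^R)>\mu)\le4n^{-\sigma}$. Since $h^R$ is
independent of $x$, conditioning on $h^R$ bounds the total failure probability
by $\epsilon+4n^{-\sigma}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:PRT}}\label{sec:deduce}

There is nothing to prove if $\epsilon\ge1$, so let $\epsilon<1$. From
$3\le k\le n^2$ we get $n\ge2$, and either of \eqref{eq:ka} and \eqref{eq:kb}
then gives $n/k\ge8\log8>16$. Thus $0<e^{-1/4}/2-2k/n<e^{-1/4}/2$. In both
parts, $s\ge1$ now implies
\[
\frac nk\ge576\sqrt e\,\log(5/2)>576\cdot1.6\cdot0.9>800 .
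\]
So Theorem~\ref{thm:main} applies, and it gives the asserted bounds even
without the term $(k/2)^{-s}$.\hfill$\square$

\end{document}
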